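# Sponsored Search with Unlimited Memory and No Reset Has an ω(log N)/K-Approximation If and Only If FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sponsored search auction, the clicks an ad receives depend on the ads shown above it. Gatti, Rocco, Serafino and Ventre model these effects by a contextual graph on the ads. For users with unlimited memory whose attention cannot be reset, they obtain an approximation ratio of order $\log N/\min\{N,K\}$ for the social welfare, with $N$ ads and $K$ slots. This matched the best guarantee then known for Longest Path, which has since been improved. We prove that a deterministic polynomial-time algorithm can improve the auction guarantee by a computable unbounded factor if and only if FPT = W[1]. The lower bound holds for $K=\lceil N^a\rceil$, for every fixed rational $0<a<1$. It needs only valuations in $\{0,1\}$, with either binary externalities or a complete contextual graph whose weights are arbitrarily close to 1. We also show that every constant multiple of the logarithmic guarantee is attained by a truthful mechanism.

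## 1 Introduction

The welfare of a sponsored search auction (SSA) depends on *externalities*: an ad may satisfy or discourage a user, who then ignores the rest of the page. In the cascade model [1, 9], an ad has the same effect on whichever ad follows it. Fotakis *et al.* [7] let the effect depend on the pair of ads, through a *contextual graph*. Gatti *et al.* [8] combine the two ideas. In their problem FNE$_{aa}(K)$-nr, an ad's click probability is discounted by the weights of all the edges leading to it from the top of the page.

On the algorithmic side, [8] uses color coding [2] to fill about $\log N$ slots almost optimally. This gives a ratio arbitrarily close to $\log N/(2\min\{N,K\})$. Their algorithm is not monotone, and their truthful mechanism guarantees only $1/K$.

On the hardness side, [8] reduces from Longest Path in digraphs. The lower bounds for that problem, due to Björklund *et al.* [3], leave room for $\log^2 N$ in the numerator. For Longest Path this room can be used: a recent preprint [14] finds paths with $\Omega(\log^2 N/\log\log N)$ edges when the optimum is polynomially large. It is therefore natural to ask whether the auction guarantee can be improved too.

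Under the Exponential Time Hypothesis (ETH), a negative answer would follow by chaining copies of the classical hard instances for two disjoint paths [6]. However, recent preprints report a refutation of ETH (see the discussion in [14]), and we do not use it.

### 1.1 Our contribution

We identify the exact assumption on which the answer depends. Call a deterministic polynomial-time algorithm *superlogarithmic* if its approximation ratio is at least
$$\min\left\{\frac12,\ \frac{g(N)\log N}{\min\{N,K\}}\right\}$$
for some computable, nondecreasing, unbounded function $g$.

**Theorem 1.** *Fix rationals $0<a<1$ and $0\le\gamma_0<1$. The following are equivalent.*

1. *FPT = W[1].*
2. *FNE$_{aa}(K)$-nr has a superlogarithmic algorithm.*
3. *There is a superlogarithmic algorithm for the instances with $K=\lceil N^a\rceil$, unit qualities and prominences, valuations in $\{0,1\}$ and externalities in $\{\gamma_0,1\}$.*

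Thus the guarantee of [8] has the optimal order unless FPT = W[1]. The case $\gamma_0=0$ lies in the binary subclass of [8], and the case $\gamma_0>0$ in its subclass with complete contextual graphs. We also close the gap between algorithms and truthful mechanisms (Theorem 2). For $K=N$ we prove a slightly weaker lower bound, under a different assumption (Proposition 2).

| | Gatti *et al.* [8] | This paper |
|---|---|---|
| **LB** | poly-APX-hard | no $\omega(\log N)/K$ unless FPT = W[1] |
| **UB** | $\Omega(\log N/K)$ | $\omega(\log N)/K$ if FPT = W[1] |
| **SP** | $1/K$ | $\Omega(\log N/K)$ |

*Table 1: Lower bounds (LB), algorithms (UB) and truthful mechanisms (SP) for FNE$_{aa}(K)$-nr with $K=\lceil N^a\rceil$.*

The core of the lower bound is a reduction from $k$-Clique on $\nu$ vertices to finding a path through one prescribed vertex of a digraph. If there is a clique, then there is such a path with $O(k^2\log\nu)$ vertices. Otherwise there is no such path *of any length*.

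The closest earlier construction is in [13, Section 8], from which we take the idea of encoding a clique by root-to-leaf walks in binary trees. There, consistency is enforced by asking for a path of exactly the maximum length, which an approximation algorithm need not find. We enforce it with a variant of the switch of Fortune *et al.* [6]. In their reduction the paths cross every switch. Ours can afford only logarithmically many, so we arrange the unused switches in regions that a path cannot leave. The use of two disjoint paths to create an approximation gap follows [3].

For the converse, we reduce the task of filling $k\log N$ slots to Clique, using hashing in the spirit of Schmidt and Siegel [11].

## 2 Model

We use the notation of [8]. There are ads $a_1,\dots,a_N$, with $N\ge2$, and slots $s_1,\dots,s_K$. Ad $a_i$ has quality $q_i\in[0,1]$ and valuation $v_i\ge0$. The slots have prominences $1=\Lambda_1\ge\dots\ge\Lambda_K\ge0$. Each ordered pair of distinct ads has an externality $\gamma_{i,j}\in[0,1]$. All numbers are rational, and logarithms are in base 2.

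An allocation $\theta=\langle i_1,\dots,i_K\rangle$ places each ad at most once. It may leave slots empty by using a fictitious ad $a_\bot$ of value 0. There is no reset, that is, $\gamma_{i,\bot}=\gamma_{\bot,i}=0$. Problem FNE$_{aa}(K)$-nr asks to maximize
$$SW(\theta)=\sum_{m=1}^K\Lambda_m\,q_{i_m}v_{i_m}\prod_{l=1}^{m-1}\gamma_{i_l,i_{l+1}}.$$
An algorithm has ratio $\rho$ if it always obtains welfare at least $\rho\,SW(\theta^*)$, where $\theta^*$ is optimal.

Clique is W[1]-complete [4]. Hence FPT = W[1] if and only if $k$-Clique on $\nu$ vertices can be decided in time $f(k)\nu^{O(1)}$ for some computable $f$. In that case a clique can also be found within such a bound, by self-reduction.

### 2.1 Mechanism design

Each advertiser owns one ad, and only its valuation is private. An algorithm is *maximal in range* (MIR) if it maximizes $SW$ exactly over a set of allocations that does not depend on the valuations. With VCG payments, a polynomial-time MIR algorithm gives a polynomial-time truthful mechanism [10].

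## 3 Superlogarithmic Approximation is W[1]-hard

In this section we prove that (3) implies (1) in Theorem 1.

A *constraint system* has variables ranging over $\{0,1\}^h$, where $h\ge1$, and a nonempty set $\mathcal C$ of constraints. Each constraint lists the allowed pairs of values for two distinct variables. Every variable occurs in some constraint.

**Proposition 1.** *From a constraint system one can construct, in time polynomial in $|\mathcal C|$ and $2^h$, a digraph $H$ with $O(|\mathcal C|4^h)$ vertices and three distinguished vertices $\mathit{src},z,\mathit{snk}$, such that:*

- *if the system is satisfiable, then some simple $\mathit{src}$–$\mathit{snk}$ path through $z$ has $O(|\mathcal C|h)$ vertices;*
- *otherwise, no simple $\mathit{src}$–$\mathit{snk}$ path passes through $z$.*

We first describe two gadgets, neither of which contains a distinguished vertex. Throughout, $P$ is a simple $\mathit{src}$–$\mathit{snk}$ path through $z$. We write $P^-$ for its part before $z$ and $P^+$ for its part after $z$. A *port* is a pair of vertices $p=(p^+,p^-)$. We say that $P$ *holds* $p$ if $p^+\in P^+$ and $p^-\in P^-$.

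### 3.1 Switches

A *switch* from port $p$ to port $r$ has six new vertices $\alpha_b,u_b,w_b$, for $b\in\{0,1\}$. For each $b$ it has the arcs
$$p^+\to\alpha_b\to u_b\to r^+,\qquad r^-\to w_b\to\alpha_{1-b}\to p^-,\qquad u_b\to w_b.$$
The first two paths are vertex-disjoint, and together they form *mode $b$*.

In $H$, no other arc leaves $p^+$ or enters $p^-$. The only other arcs at the six new vertices are one external arc into each $u_b$ and one external arc out of each $w_b$. These two arcs and $u_b\to w_b$ form *channel $b$*. Note that mode $b$ avoids $u_{1-b}$ and $w_{1-b}$.

**Lemma 1.** *If $P$ holds $p$, then it holds $r$. Moreover, $P$ uses either all or none of the arcs of each channel, and it uses at most one channel.*

*Proof.* The successor of $p^+$ is some $\alpha_b\in P^+$. The predecessor of $p^-$ lies in $P^-$, so it is $\alpha_{1-b}$.

The out-neighbors of $\alpha_b$ are $u_b$ and $p^-\in P^-$, so its successor is $u_b$. The in-neighbors of $\alpha_{1-b}$ are $w_b$ and $p^+\in P^+$, so its predecessor is $w_b$. Now $u_b\in P^+$ and $w_b\in P^-$, so the arc $u_b\to w_b$ is unused. Hence $u_b$ is followed by $r^+$ and $w_b$ is preceded by $r^-$. Thus $P$ contains mode $b$, holds $r$, and uses no arc of channel $b$.

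Each of the arcs
$$\alpha_{1-b}\to u_{1-b},\qquad u_{1-b}\to r^+,\qquad r^-\to w_{1-b},\qquad w_{1-b}\to\alpha_b$$
shares its head or its tail with an arc of mode $b$, and is therefore unused. The only remaining arcs at $u_{1-b}$ and $w_{1-b}$ are those of channel $1-b$. So $P$ uses all of them or none. ∎

### 3.2 Registers

A *register* of depth $h$ stores a string of $h$ bits. It has *tracks* $0,1,\dots,d+1$. Track 0 is *downward* and track 1 is *upward*. The other $d$ tracks are *reading tracks*, and they are either all downward or all upward.

The *nodes* of the register are the binary strings of length at most $h$, viewed as a tree with root $\emptyset$. Each node $x$ owns a vertex $[x,j]$ for every track $j$. Each internal node $x$ also owns the following.

- **Switches.** There is a switch $S(x,b,j)$ for each $b\in\{0,1\}$ and $1\le j\le d+1$. These are connected in series, each starting at the port where the previous one ends. The first port is $([x,0],[x,1])$. The later ports consist of new vertices, and the last is denoted $([x,0]',[x,1]')$. For $j\ge2$ we put $[x,j]'=[x,j]$.
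- **Wires.** There is a directed path $W(x,b,j)$ for each bit $b$ and track $j$. It runs from $[x,j]'$ to $[xb,j]$ if the track is downward, and from $[xb,j]$ to $[x,j]'$ if it is upward. For $j\ge1$, its inner vertices are $u_1,w_1$ of $S(x,b,j)$. For $j=0$, they are $u_0,w_0$ of each of $S(x,1-b,1),\dots,S(x,1-b,d+1)$, in this order.

Every channel lies on exactly one wire. The intention is that when track 0 moves to one child, it closes the other child to all tracks.

The *input port* is $([\emptyset,0],[\emptyset,1])$. The *output port* $(o^+,o^-)$ is attached by arcs $[y,0]\to o^+$ and $o^-\to[y,1]$ for every leaf $y$. The rest of $H$ meets the register only through:

- arcs entering $[\emptyset,0]$ or $o^-$, and arcs leaving $[\emptyset,1]$ or $o^+$;
- arcs entering a downward reading track at the root or leaving it at a leaf;
- arcs entering an upward reading track at a leaf or leaving it at the root.

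**Lemma 2.** *If $P$ holds the input port, then it holds the output port. Moreover, there is a leaf $y$, called the content of the register, such that for every reading track $j$:*

*(a) if $j$ is downward and $P$ visits $[\emptyset,j]$, then $P$ continues along the track to $[y,j]$;*

*(b) if $j$ is upward and $P$ visits $[y',j]$ for a leaf $y'$, then $y'=y$ and $P$ continues along the track to $[\emptyset,j]$.*

*Proof.* Suppose that $P$ holds $([x,0],[x,1])$ for an internal node $x$. Then Lemma 1 applies in turn to all the switches of $x$. So $P$ holds $([x,0]',[x,1]')$, and it uses all or none of the arcs of each wire of $x$.

The path leaves $[x,0]'$ along some wire $W(x,b,0)$ and reaches $[xb,0]$. In doing so it uses channel 0 of every $S(x,1-b,j)$. Therefore
$$P\text{ uses no arc of }W(x,1-b,j),\quad\text{for all }j\ge1.\tag{$*$}$$
In particular, $P$ arrives at $[x,1]'$ along $W(x,b,1)$. Hence it holds $([xb,0],[xb,1])$.

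Starting at the root, this argument determines a branch ending in a leaf $y$. The only arc leaving $[y,0]$ goes to $o^+$, and the only arc entering $[y,1]$ comes from $o^-$. So $P$ holds the output port.

At each internal node of the branch, $(*)$ leaves a downward track just one wire to follow. This proves (a). Similarly, an upward track entered at $[y,j]$ must be followed to the root.

It remains to exclude $y'\ne y$ in (b). Let $x$ be the longest common prefix of $y$ and $y'$, and let $xb$ be the next node towards $y$. Let $U$ be the set of vertices owned by the other child of $x$ and its descendants. All reading tracks are upward, so an arc leaving $U$ is of one of two kinds:

- the first arc of a wire $W(x,1-b,j)$ with $j\ge1$, which is unused by $(*)$;
- an arc from a leaf to $o^+$, which is unused because the predecessor of $o^+$ is $[y,0]$.

Thus $P$ uses no arc leaving $U$. Since $P$ ends outside $U$, it never visits $U$. But $[y',j]\in U$. ∎

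**Lemma 3.** *For every leaf $y$, the register contains vertex-disjoint paths from $[\emptyset,0]$ to $o^+$, from $o^-$ to $[\emptyset,1]$, and along each reading track $j$ between $[\emptyset,j]$ and $[y,j]$. They have $O((d+1)h)$ vertices in total.*

*Proof.* For every prefix $xb$ of $y$, use the wires $W(x,b,j)$ of all tracks. Cross the switches $S(x,b,j)$ in mode 0 and the switches $S(x,1-b,j)$ in mode 1. In each switch, the chosen wires use only the channel left free by the mode. Adding the two arcs between leaf $y$ and the output port gives the required paths. Each of the $h+1$ nodes on the branch owns $O(d+1)$ vertices. ∎

### 3.3 From constraints to paths

*Proof of Proposition 1.* For each variable, take a register of depth $h$ with one upward reading track for each constraint containing it. For each constraint, take a register of depth $2h$ with two downward reading tracks, one for each of its variables.

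Connect all the registers in series, identifying the output port of each with the input port of the next. Let $p$ be the first input port and $o$ the last output port. Add the arcs $p^-\to z\to p^+$ and $\mathit{src}\to o^-$.

There is a *test* for each constraint $C$ and each of its two variables $X$. It starts at the root of the downward track for $X$ in the register of $C$. It ends at the root of the upward track for $C$ in the register of $X$. For each pair $(y_1,y_2)$ allowed by $C$, add an arc from leaf $y_1y_2$ of the first track to the leaf of the second track given by the value of $X$ in that pair.

Order the tests arbitrarily. Add arcs from $o^+$ to the start of the first test, from the end of each test to the start of the next, and from the end of the last test to $\mathit{snk}$. This completes $H$. There are $O(|\mathcal C|)$ tracks in total, so $H$ has $O(|\mathcal C|4^h)$ vertices.

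Suppose that the system is satisfiable. Apply Lemma 3 to each register, with the leaf specified by a satisfying assignment. From $\mathit{src}$, cross the registers in reverse order on track 1 and visit $z$. Then cross them in order on track 0, follow the tests, and end at $\mathit{snk}$. This path is simple and has $O(|\mathcal C|h)$ vertices.

Conversely, let $P$ be any simple $\mathit{src}$–$\mathit{snk}$ path through $z$. It holds $p$, since $z$ has only one incoming and one outgoing arc. By Lemma 2, every register has a content and $P$ visits $o^+$. From there it enters the first test.

Consider a test for $C$ and $X$ that $P$ enters. By Lemma 2(a), $P$ reaches the leaf given by the content of the register of $C$. It must leave that leaf, so the content is an allowed pair. By Lemma 2(b), the value of $X$ in this pair is the content of the register of $X$, and $P$ reaches the end of the test. By induction, $P$ passes every test. The contents of the variable registers therefore satisfy all the constraints. ∎

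### 3.4 Hardness

Write $|H|$ for the number of vertices of $H$. Given $T$, $N\ge T|H|$ and $K$, define an SSA as follows.

Take $T$ copies of $H$, and add an arc from $\mathit{snk}$ in each copy to $\mathit{src}$ in the next. Add isolated vertices until there are $N$ vertices, and make every vertex an ad. Set $\gamma_{i,j}=1$ on arcs and $\gamma_{i,j}=\gamma_0$ on all other pairs. All qualities and prominences are 1. The copies of $z$ have valuation 1, and all other ads have valuation 0.

**Lemma 4.** *If $H$ has a simple $\mathit{src}$–$\mathit{snk}$ path through $z$ with at most $\ell$ vertices, then $SW(\theta^*)\ge\min\{T,\lfloor K/\ell\rfloor\}$. If it has no such path of any length, then $SW(\theta^*)\le2/(1-\gamma_0)$.*

*Proof.* For the first claim, concatenate the paths of consecutive copies, starting at the top slot.

For the second, note that a simple path containing three copies of $z$ must cross the middle copy of $H$ from $\mathit{src}$ to $\mathit{snk}$ through $z$. Hence every simple path contains at most two valuable ads. Split an allocation into maximal stretches whose consecutive ads are joined by arcs. Each stretch contains at most two valuable ads, and each change of stretch multiplies the click probability by at most $\gamma_0$. The welfare is therefore at most $2(1+\gamma_0+\gamma_0^2+\cdots)$. ∎

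*Proof of Theorem 1, (3) ⇒ (1).* Consider an instance of $k$-Clique with $\nu\ge k\ge2$ vertices. Encode the vertices by strings of $h=\lceil\log\nu\rceil$ bits. Take $k$ variables, and require every two of them to encode adjacent vertices.

Proposition 1 gives a digraph with $|H|\le Ak^2\nu^2$, for an absolute constant $A$. If the clique exists, the required path has at most $\ell=Ak^2\log\nu$ vertices. Set
$$N=\nu^{\lceil4/(1-a)\rceil},\qquad T=K=\lceil N^a\rceil.$$
Since $N^{1-a}\ge\nu^4$, we have $T|H|\le N$ once $\nu$ is large enough in terms of $k$. For large $\nu$ we also have $K\ge\ell$.

Run the superlogarithmic algorithm on the resulting SSA. If there is no clique, it returns welfare at most $2/(1-\gamma_0)$. If there is one, it returns at least
$$\min\left\{\frac12,\frac{g(N)\log N}{K}\right\}\cdot\frac K{2\ell}\ \ge\ \min\left\{\frac K{4\ell},\frac{g(N)}{2Ak^2}\right\}.$$
For fixed $k$, both terms on the right tend to infinity with $\nu$. So there is a computable threshold $\nu_0(k)$ above which the returned welfare decides whether the clique exists.

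This takes time $\nu^{O(1)}$, with an exponent independent of $k$. Below the threshold, exhaustive search takes time bounded by a computable function of $k$. Hence FPT = W[1]. ∎

This reduction needs $K$ to be polynomially smaller than $N$. For $K=N$ we use the Satisfiability Hypothesis of Stearns and Hunt [12], which is weaker than ETH. In the form we need, it says that for no $\delta>0$ can 3-SAT with $M$ clauses be decided in time $2^{O(M^{1-\delta})}$.

**Proposition 2.** *Under the Satisfiability Hypothesis, for no $\epsilon>0$ is there a polynomial-time algorithm with ratio $\Omega(\log^{1+\epsilon}N/N)$ on the instances with $K=N$.*

*Proof.* We may take $\epsilon$ rational. The standard reduction to 3-Coloring turns a formula with $M$ clauses into a constraint system with $h=2$ and $O(M)$ constraints. Thus $|H|=O(M)$. Put
$$\delta=\frac{\epsilon}{2+2\epsilon},\qquad N=K=2^{\lceil M^{1-\delta}\rceil},\qquad T=\lfloor N/|H|\rfloor,\qquad\gamma_0=0.$$
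By Lemma 4, the algorithm returns at most 2 on an unsatisfiable formula. On a satisfiable one it returns $\Omega(\log^{1+\epsilon}N/M)=\Omega(M^{\epsilon/2})$. For large $M$ this decides the formula in time $2^{O(M^{1-\delta})}$. ∎

## 4 The Lower Bound is Tight

For $1\le L\le\min\{N,K\}$, let $\Theta_L$ be the set of allocations that fill exactly the first $L$ slots with real ads. Let $\theta_L^*$ be the best of them. The next lemma is from [8], and we recall the argument.

**Lemma 5.** *$SW(\theta_L^*)\ge\frac{L}{2\min\{N,K\}}SW(\theta^*)$. If $L=\min\{N,K\}$, then $\theta^*_L$ is optimal.*

*Proof.* No ad below an empty slot is clicked, so we may assume that $\theta^*$ fills the first $\min\{N,K\}$ slots. Cut these into at most $2\min\{N,K\}/L$ groups of at most $L$ consecutive slots. Move the group with the largest contribution to the top, and pad it to length $L$. Its contribution does not decrease. ∎

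### 4.1 A truthful mechanism

The welfare of $\langle i_1,\dots,i_L\rangle\in\Theta_L$ equals $R_1$, where $i_{L+1}=\bot$, $R_{L+1}=0$ and
$$R_m=\Lambda_mq_{i_m}v_{i_m}+\gamma_{i_m,i_{m+1}}R_{m+1}.\tag{$**$}$$
Running color coding from the bottom of the page upwards therefore avoids the rounding used in [8]. Farina and Gatti [5] do this for the cascade model, and [8] uses the same recurrence for acyclic graphs.

**Lemma 6.** *Suppose we are given a set $F$ of ads, slots $m\le m'$, an ad $i\in F$, an ad $j$ (possibly $\bot$) and a number $X\ge0$. Set $i_{m'+1}=j$ and $R_{m'+1}=X$. Among the sequences $i_m=i,i_{m+1},\dots,i_{m'}$ of distinct ads in $F$, we can find one maximizing $R_m$, or report that none exists. The time is $2^{O(m'-m)}$ times a polynomial in the input size.*

*Proof.* Let $t=m'-m+1$. By [2], in time $2^{O(t)}N^{O(1)}$ we can list colorings of $F$ with $t$ colors such that every $t$-element set is colored injectively by one of them.

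Fix a coloring $\chi$. Let $D[S,u]$ be the largest value of a sequence that starts with $u$, ends in slot $m'$, and uses each color of $S$ once and no other color. The entry is undefined if there is no such sequence. Then
$$D[\{\chi(u)\},u]=\Lambda_{m'}q_uv_u+\gamma_{u,j}X,$$
and for larger sets $S\ni\chi(u)$,
$$D[S,u]=\Lambda_{m'-|S|+1}q_uv_u+\max_{u'}\gamma_{u,u'}D[S\setminus\{\chi(u)\},u'],$$
where the maximum is over defined entries. The recurrence is exact because $\gamma_{u,u'}\ge0$. Take the best entry for $i$ and the full color set, over all the colorings. ∎

**Theorem 2.** *For every constant $B>0$, FNE$_{aa}(K)$-nr has a deterministic polynomial-time truthful mechanism with ratio $\min\{1,B\log N/\min\{N,K\}\}$.*

*Proof.* Let $L=\min\{N,K,\lceil2B\log N\rceil\}$. Applying Lemma 6 to every choice of the first ad computes $\theta_L^*$ in polynomial time. This algorithm is MIR with range $\Theta_L$, and Lemma 5 gives its ratio. ∎

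### 4.2 Approximation algorithm if FPT = W[1]

We now fill about $k\log N$ slots in time $f(k)$ times a polynomial. The plan is to cut the allocation into short segments and to optimize them within pairwise disjoint sets of ads. These sets must come from a family whose size has an exponent independent of $k$. Put $n=\lceil\log N\rceil$.

**Lemma 7.** *Given integers $k\ge1$ and $1\le L\le\min\{N,kn\}$, we can construct in time $2^{O(k)}N^{O(1)}$ a family $\mathcal F$ of sets of ads with the following property. Every sequence of $L$ distinct ads can be cut into at most $(k+1)^2$ segments, each of length at most $n$, that are contained in pairwise disjoint members of $\mathcal F$.*

*Proof.* Identify the ads with distinct elements of $GF(2^n)$, written as $n$-bit strings. Put $\lambda=\lceil\log L\rceil\le n$ and $t=\lceil n/k\rceil\le n$. The *excess* of a string of length at least $\lambda$ is its length minus $\lambda$. The family consists of all sets
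$$\{i:\ \mu i\text{ has a prefix in }\Pi\}.$$
Here $\mu$ is a nonzero field element, and $\Pi$ is a set of at most $t$ strings of length at least $\lambda$, with total excess at most $2n$.

We first count these sets. The first $\lambda$ bits of the strings in $\Pi$ form a multiset. Since $2^\lambda\le2L\le2k^2t$, the number of such multisets is
$$\binom{2^\lambda+t}{t}\le\big(e(2k^2+1)\big)^t\le16^{kt}\le16^{n+k}.$$
The remaining bits, listed in the sorted order of $\Pi$ with separators, form a word of length at most $3n$ over three symbols. There are fewer than $2^n$ choices of $\mu$. So $\mathcal F$ can be listed within the stated time.

Now fix a sequence of $L$ distinct ads, and choose $\mu$ uniformly at random. For $i\ne j$, the element $\mu(i-j)$ is uniform among the nonzero elements. Hence $\mu i$ and $\mu j$ agree on their first $d\le n$ bits with probability at most $2^{-d}$.

For each ad $i$ of the sequence, let $\pi_i$ be the shortest prefix of $\mu i$, of length at least $\lambda$, that is not a prefix of $\mu j$ for any other ad $j$ of the sequence. Let $x_i\le n$ be its excess. By the union bound, $\Pr[x_i>d]\le2^{-d}$ for every $d\ge0$, so $\mathbb E[x_i]\le2$. Fix $\mu$ with $\sum_ix_i\le2L$.

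Cut the sequence greedily into maximal segments with at most $t$ ads and total excess at most $2n$. Every segment except the last has exactly $t$ ads or has excess greater than $n$. The number of segments is thus at most
$$L/t+2L/n+1\le(k+1)^2.$$
The strings $\pi_i$ of a segment define a member of $\mathcal F$ containing that segment. No $\pi_i$ is a prefix of another, so these members are pairwise disjoint. ∎

**Proposition 3.** *Suppose that FPT = W[1]. Given $k$ and $L\le\min\{N,K,kn\}$, an allocation of welfare at least $SW(\theta_L^*)/2$ can be found in time $f(k)$ times a polynomial in the input size, for some computable $f$.*

*Proof.* Let $V=\max_iq_iv_i$, which we may assume is positive. Then $SW(\theta_L^*)\ge V$, and every $R_m$ in $(**)$ is at most $LV$. Put $\eta=V/(2(k+1)^2)$.

A *block* is a tuple $(F,m,m',i,j,X,Y)$ such that:

- $F\in\mathcal F$, $1\le m\le m'\le L$ and $m'-m<n$;
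- $X$ and $Y$ are multiples of $\eta$ in $[0,LV]$;
- the maximum in Lemma 6 for $(F,m,m',i,j,X)$ exists and is at least $Y$.

All blocks can be listed in time $2^{O(k)}$ times a polynomial. A list of $r$ blocks, indexed by $p$, is *consistent* if:

- the sets $F_p$ are pairwise disjoint;
- $m_1=1$, $m'_r=L$, $j_r=\bot$ and $X_r=0$;
- for $p<r$, we have $m_{p+1}=m'_p+1$, $X_p=Y_{p+1}$, and $j_p$ is the first ad of block $p+1$.

Concatenating the optimal sequences of a consistent list gives an allocation, because the sets $F_p$ are disjoint. Its welfare is at least $Y_1$, by backward induction and the monotonicity of $(**)$.

Conversely, cut $\theta_L^*$ into $r\le(k+1)^2$ segments by Lemma 7. Start from $X_r=0$ and work upwards. Let $Y_p$ be the value of segment $p$ with continuation $X_p$, rounded down to a multiple of $\eta$, and put $X_{p-1}=Y_p$. All externalities are at most 1, so each rounding reduces $Y_1$ by at most $\eta$. We obtain a consistent list with
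$$Y_1\ge SW(\theta_L^*)-r\eta\ge SW(\theta_L^*)/2.$$

Every consistency condition involves at most two blocks. For fixed $r$ and $Y_1$, form an $r$-partite graph whose $p$-th part consists of the blocks allowed in position $p$. Join blocks in different parts when they are compatible. The consistent lists are exactly the $r$-cliques of this graph. Solve these Clique instances for all $r\le(k+1)^2$ and all $Y_1$, and use the largest feasible $Y_1$. ∎

*Proof of Theorem 1, (1) ⇒ (2) ⇒ (3).* We may assume that the function $f$ of Proposition 3 is strictly increasing and time-constructible. Let $k(N)$ be the largest $k\ge1$ with $f(k)\le N$, or 1 if there is none. This function is computable, nondecreasing and unbounded.

Apply Proposition 3 with $k=k(N)$ and $L=\min\{N,K,kn\}$. The running time is polynomial. By Lemma 5, the ratio is at least
$$\min\left\{\frac12,\ \frac{k(N)\log N}{4\min\{N,K\}}\right\}.$$
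This proves (2), of which (3) is a special case. ∎

## 5 Conclusions

With unlimited memory and no reset, the logarithmic guarantee of Gatti *et al.* can be improved by any constant factor, even truthfully. It can be improved by a computable unbounded factor exactly when FPT = W[1].

Our proof of the equivalence does not cover the restriction to $K=\Theta(N)$. For $K=N$, Proposition 2 leaves a gap of $(\log N)^{o(1)}$ under the Satisfiability Hypothesis. The reduction also relies on the direction of the externalities, so it says nothing about symmetric contextual graphs.
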